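# Derandomized Regularized Kaczmarz Algorithms: Two Fixed Sweeps and Universal Control Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Kaczmarz algorithm minimizes a strongly convex function subject to a consistent tensor system $\mathcal A*\mathcal X=\mathcal B$, using one of $m$ horizontal slices per step. For normalized data satisfying an error bound with constant $\mu\le1$, random slice selection reaches accuracy $\varepsilon$ in $O(m\mu^{-1}\log(1/\varepsilon))$ steps. On some systems, every cyclic order is polynomially slower. We show that two orders repair this. Draw two permutations once and alternate them forever. For any given $\mathcal A$ with tubes of length $N_3$, with high probability and a suitable stepsize, the randomized bound then holds up to a factor $O(\log(mN_3)\log\log m)$. It holds deterministically, and simultaneously for all regularizers, measurements and starting points that satisfy the error bound. For matrices and random pairs of orders, the factor is optimal up to $(\log\log m)^2$. We also prove that one periodic sequence, depending only on $m$ and $N_3$, achieves the same bound for every tensor, at an additive cost of $O(m^3N_3\log(mN_3))$ steps. Explicit sequences are given with a larger factor and a longer period.

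## 1 Introduction

Many recovery problems in imaging and data analysis ask for a structured solution of a linear system that is too large to process at once. For third-order tensors and the t-product [6], a standard model is

$$\hat{\mathcal X}=\operatorname*{argmin}_{\mathcal X\in\mathbb R^{N_2\times K\times N_3}}f(\mathcal X)\quad\text{s.t.}\quad\mathcal A*\mathcal X=\mathcal B,\tag{1.1}$$

where $\mathcal A\in\mathbb R^{m\times N_2\times N_3}$ and $f$ is strongly convex. Kaczmarz algorithms solve (1.1) by visiting one horizontal slice of $\mathcal A$ at a time. The order of the visits is called the control sequence.

Strohmer and Vershynin [14] proved a linear rate for the classical method with independent random rows. Regularized versions were developed in [9, 13], and a t-product version in [10]. Chen and Qin [1] treated (1.1) in general. They proved convergence for every control sequence, and a linear rate for random selection under an error bound. In the normalization of Section 2, with error bound constant $\mu$, their rate gives $O(m\mu^{-1}\log(1/\varepsilon))$ steps. Deterministic selection did better in their experiments, and they asked for its rate and for guarantees comparing it with random selection.

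For cyclic selection there is an obstruction, even without regularization. The bounds of Oswald and Zhou [12] for a matrix $A$ with unit rows and stepsize $t$ give a relative gain per sweep of

$$\frac{t(2-t)\,\mu}{(1+Ct\|A\|^2)^2}\tag{1.2}$$

for a suitable order, with an extra logarithm for an arbitrary order. Here $\|A\|^2$ can be as large as $m$. Sun and Ye [15] showed that the resulting loss of $m^2$ at $t=1$ does occur, on a system that is invariant under reordering. Lee and Wright [7] showed that a fresh permutation in each sweep removes the loss on that system. Recent bounds for cyclic Kaczmarz, and examples on which it beats random selection, appear in [18].

The framework of [1] allows control sequences other than cyclic ones. We use this freedom to obtain the randomized rate, up to a nearly logarithmic factor, from sequences that are fixed in advance. Our contributions are as follows.

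1. **Two sweeps suffice** (Theorem 3.6). For each normalized $\mathcal A$, most pairs of permutations, alternated forever, satisfy a bound of the form (1.2) with $\|A\|^2$ replaced by $\Lambda=O(\log(mN_3)\log\log m)$. Under the error bound, stepsize $1/\Lambda$ gives $O(m(1+\Lambda/\mu)\log(1/\varepsilon))$ steps. The regularizer, the measurements and the starting point may be chosen after the two permutations.

2. **Universal sequences exist** (Theorem 3.7). One sequence, depending only on $m$ and $N_3$, gives the same step count for all normalized tensors, plus one period of length $O(m^3N_3\log(mN_3))$. This existence proof is probabilistic. We also give explicit sequences, either with polynomial period and loss $O((mN_3)^{\eta})$ for any fixed $\eta>0$, or with quasipolynomial period and polylogarithmic loss.

3. **Consequences and sharpness** (Section 4). For a positive definite matrix with unit diagonal, two orders define an SOR preconditioner with condition number $O(\Lambda/\lambda_{\min})$, independent of $\lambda_{\max}$. One order cannot match the rate of two, and a random pair must lose a factor of order $\log m/\log\log m$ on some matrices.

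The proof treats the whole trajectory of two sweeps as the unknown. Strong convexity controls half a time derivative of this trajectory. Matrix concentration then shows that the visited slices sample all such trajectories accurately, including those that depend on the order of the visits. Only the time average of the trajectory escapes this argument, and subtracting the two visits to each slice eliminates it.

Several tools come from elsewhere. Pairing a monotone map with a Laplacian in time is a Zames–Falb multiplier argument [19]. Half derivatives and conjugate functions are used in a related way for parabolic equations [5]. Our sampling estimate is a space-time version of ridge leverage sampling [2], and its limited-independence form follows the trace moment approach of [3].

Section 2 collects preliminaries. Section 3 gives the algorithm and its analysis, including noisy measurements. Section 4 treats special cases and lower bounds, and Section 5 concludes.

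## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and assume $m\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm of a vector or tensor, and the operator norm of a linear map. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.1 Convex Optimization Basics

Let $f$ be closed, proper and strongly convex, and finite at some solution of $\mathcal A*\mathcal X=\mathcal B$. After rescaling, we assume that $f$ is $1$-strongly convex. Its conjugate $f^*$ is then differentiable. For $\mathcal X=\nabla f^*(\mathcal Z)$ and $\mathcal X'=\nabla f^*(\mathcal Z')$,

$$\langle\mathcal X-\mathcal X',\mathcal Z-\mathcal Z'\rangle\ge\|\mathcal X-\mathcal X'\|^2,\tag{2.1}$$

$$f^*(\mathcal Z')\le f^*(\mathcal Z)+\langle\mathcal X,\mathcal Z'-\mathcal Z\rangle+\tfrac12\|\mathcal Z'-\mathcal Z\|^2.\tag{2.2}$$

We measure the error by the Bregman distance

$$D(\mathcal Z)=f^*(\mathcal Z)-\langle\mathcal Z,\hat{\mathcal X}\rangle+f(\hat{\mathcal X})\ \ge\ \tfrac12\|\mathcal X-\hat{\mathcal X}\|^2.$$

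### 2.2 Tensor Basics

Let $\operatorname{bcirc}(\mathcal A)$ be the $mN_3\times N_2N_3$ block circulant matrix generated by the frontal slices of $\mathcal A$. The t-product $\mathcal A*\mathcal X$ applies this matrix to each of the $K$ lateral slices of $\mathcal X$. With $\mathcal A(i)=\mathcal A(i,:,:)$, we abbreviate

$$A\mathcal X=\mathcal A*\mathcal X,\qquad A_i\mathcal X=\mathcal A(i)*\mathcal X.$$

Thus $\|A\mathcal X\|^2=\sum_i\|A_i\mathcal X\|^2$, and the adjoint $A_i^*$ is t-multiplication by $\mathcal A(i)^T$. The range of $A^*$ is denoted by $R(\mathcal A)$.

We call $\mathcal A$ **normalized** if $\|A_i\|\le1$ for all $i$, and we assume this throughout. It can be arranged by dividing the $i$th equation by $\sqrt{N_3}\|\mathcal A(i)\|$ [1, Lemma 2.8].

### 2.3 Probability Basics

**Lemma 2.1** ([16, Theorems 1.4 and 1.1]). *Let $Y_i$ be independent positive semidefinite matrices of order at most $d$, with $\|Y_i\|\le\kappa$. Let $S=\sum_iY_i$ and $\|\mathbb ES\|\le\beta$. Then*

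$$\Pr(\|S-\mathbb ES\|\ge x)\le2d\exp\Big(-\frac{x^2/2}{\kappa\beta+\kappa x/3}\Big)\qquad(x>0),\tag{2.3}$$

$$\Pr(\|S\|\ge x)\le d\,(e\beta/x)^{x/\kappa}\qquad(x\ge e\beta).\tag{2.4}$$

**Lemma 2.2.** *Let $\Omega$ be a finite probability space, with subsets $F_a$ indexed by $a\in\mathbb R^v$. Suppose that, for each $\omega$, membership of $\omega$ in $F_a$ is determined by the signs of at most $r$ polynomials in $a$ of degree at most $r$, where $r\ge2$. Then there is a list of $L\le Cv\log r$ points of $\Omega$ in which every $F_a$ has frequency at least $\Pr(F_a)-1/8$.*

*Proof.* By Warren's bound, $M\ge v$ polynomials of degree at most $r$ in $v$ variables have at most $(8erM/v)^v$ sign patterns; see [4]. If $h\ge v$ points are shattered, then $2^h\le(8er^2h/v)^v$. Hence the family has VC dimension at most $Cv\log r$. For $L$ independent points, the expected largest deviation of a frequency from its probability is therefore at most $C\sqrt{v\log r/L}$ [17, Theorem 8.3.23]. ∎

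## 3 Tensor Recovery with Fixed Control Sequences

A **double sweep** is a list of $2m$ indices consisting of one permutation of $[m]$ followed by another.

> **Algorithm 3.1** (Regularized Kaczmarz algorithm with double sweeps)
>
> **Input:** normalized $\mathcal A$, measurements $\mathcal B$, stepsize $t\in(0,2)$, and a sequence $i(0),i(1),\dots$ that is a concatenation of double sweeps.
>
> **Initialize:** $\mathcal Z^{(0)}\in R(\mathcal A)$ and $\mathcal X^{(0)}=\nabla f^*(\mathcal Z^{(0)})$.
>
> **For** $k=0,1,\dots$:
>
> $\quad\mathcal Z^{(k+1)}=\mathcal Z^{(k)}+t\,\mathcal A(i(k))^T*\big(\mathcal B(i(k))-\mathcal A(i(k))*\mathcal X^{(k)}\big)$
>
> $\quad\mathcal X^{(k+1)}=\nabla f^*(\mathcal Z^{(k+1)})$

With the rescalings of Section 2, this is the update of [1] over its full range of stepsizes. Only the control sequence is new.

Put $D_k=D(\mathcal Z^{(k)})$ and $e^{(k)}=\mathcal X^{(k)}-\hat{\mathcal X}$. By (2.2), any update $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-A_i^*g$ satisfies

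$$D_{k+1}\le D_k-\langle g,A_ie^{(k)}\rangle+\tfrac12\|g\|^2.\tag{3.1}$$

In Algorithm 3.1 we have $g=tA_ie^{(k)}$, so each step decreases $D$ by at least $\frac12t(2-t)\|A_ie^{(k)}\|^2$.

We say that the **error bound** holds with constant $\mu>0$ if

$$\|\mathcal A*\nabla f^*(\mathcal Z)-\mathcal B\|^2\ge2\mu D(\mathcal Z)\tag{3.2}$$

for all $\mathcal Z\in R(\mathcal A)$ with $D(\mathcal Z)\le D_0$. It holds *globally* if the last restriction can be dropped. These are the two conclusions of [1, Lemma 3.6]. For independent uniform indices, (3.1) and (3.2) give the benchmark

$$\mathbb ED_k\le\Big(1-\frac{t(2-t)\mu}{m}\Big)^kD_0.$$

### 3.1 Convergence Analysis with a Balanced Double Sweep

Let $q$ be the least power of two with $q\ge4m^2$, and let $n=2q$. A **schedule** gives each $i\in[m]$ two time slots,

$$s_i\in\{1,\dots,q\},\qquad s_i'\in\{q+1,\dots,n\}.$$

Its double sweep lists $[m]$ by increasing $s_i$ and then by increasing $s_i'$, with ties broken by index.

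For $j\in[n-1]$ and $s\in[n]$, define

$$\phi_j(s)=\sqrt2\cos\frac{\pi j(s-1/2)}n,\qquad\psi_j(s)=\sqrt2\sin\frac{\pi js}n,\qquad\sigma_j=2\sin\frac{\pi j}{2n}.$$

For the uniform probability on $[n]$, the functions $1,\phi_1,\dots,\phi_{n-1}$ form an orthonormal basis, and the $\psi_j$ are orthonormal. Moreover,

$$\phi_j(s+1)-\phi_j(s)=-\sigma_j\psi_j(s),\qquad\psi_j(n)=0,\qquad n\sigma_j\ge2j.\tag{3.3}$$

Given tensors $u=(u_1,\dots,u_{n-1})$ of the size of $\mathcal X$, put

$$y_s=\sum_j\phi_j(s)u_j,\qquad v_s=\sum_j\psi_j(s)u_j,$$

$$V(u)=\sum_j\|Au_j\|^2,\qquad W(u)=\sum_jj\|u_j\|^2,\qquad\|u\|_\Lambda^2=V(u)+\Lambda W(u).$$

A schedule determines three quadratic forms:

$$S_1(u)=\sum_i\big(\|A_iy_{s_i}\|^2+\|A_iy_{s_i'}\|^2\big),\qquad S_2(u)=\sum_i\big(\|A_iv_{s_i}\|^2+\|A_iv_{s_i'}\|^2\big),$$

$$S_3(u)=\sum_i\|A_i(y_{s_i}-y_{s_i'})\|^2.$$

**Definition 3.1.** Let $\Lambda\ge1$. A schedule is **$\Lambda$-balanced** for $\mathcal A$ if its $2m$ slots are distinct and, for all $u$,

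$$S_1\le3V+\Lambda W,\qquad S_2\le3V+\Lambda W,\qquad S_3\ge V-\Lambda W.\tag{3.4}$$

A double sweep is $\Lambda$-balanced if it comes from such a schedule.

This definition involves neither $f$ nor $\mathcal B$. The next proposition replaces the conditional expectation in the randomized analysis. It bounds the full residual by the residuals of the visited slices.

**Proposition 3.2.** *Let $i(0),\dots,i(2m-1)$ be $\Lambda$-balanced. Let $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-A_{i(k)}^*g_k$ with arbitrary $g_k$, and let $e^{(k)}=\nabla f^*(\mathcal Z^{(k)})-\hat{\mathcal X}$. Put*

$$\rho^2=\sum_{k<2m}\|A_{i(k)}e^{(k)}\|^2,\qquad\gamma^2=\sum_{k<2m}\|g_k\|^2.$$

*Then*

$$\min_{0\le k\le2m}\|Ae^{(k)}\|\le3\rho+4\Lambda\gamma.$$

*Proof.* Perform each step in its slot of a balanced schedule, and do nothing in the empty slots. Let $z_s$ and $e_s$ be the dual variable and the error at the beginning of slot $s$. Expand

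$$e_s=\bar e+\sum_j\phi_j(s)u_j=\bar e+y_s,\qquad z_s=\bar z+\sum_j\phi_j(s)w_j.$$

*Step 1: a bound on $W(u)$.* Let $\Delta$ be the Laplacian of the path on $[n]$, so that $\Delta\phi_j=\sigma_j^2\phi_j$. The matrix $\Pi=I-\Delta/2$ is symmetric and stochastic. The binomial series gives

$$\Delta^{1/2}=\sqrt2\Big(I-\sum_{k\ge1}a_k\Pi^k\Big),\qquad a_k>0,\quad\sum_ka_k=1.$$

Thus $\Delta^{1/2}$ has zero row sums and off-diagonal entries $-c_{ss'}\le0$. Evaluate its bilinear form first in the eigenbasis and then entrywise. By (2.1),

$$\begin{aligned}\sum_jn\sigma_j\langle u_j,w_j\rangle&=\sum_{s<s'}c_{ss'}\langle e_s-e_{s'},z_s-z_{s'}\rangle\\&\ge\sum_{s<s'}c_{ss'}\|e_s-e_{s'}\|^2=\sum_jn\sigma_j\|u_j\|^2\ge2W(u).\end{aligned}$$

By (3.3) and the orthonormality of the $\psi_j$, the left side also equals

$$-\sum_{s=1}^{n-1}\langle v_s,z_{s+1}-z_s\rangle.$$

An empty slot contributes zero to this expression. A slot $s$ containing step $k$ contributes $\langle A_{i(k)}v_s,g_k\rangle$. Cauchy–Schwarz and (3.4) now give

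$$2W(u)\le\gamma\sqrt{S_2(u)}\le\sqrt3\,\gamma\|u\|_\Lambda.\tag{3.5}$$

*Step 2: the two visits.* Since $y_{s_i}-y_{s_i'}=e_{s_i}-e_{s_i'}$, we have $S_3(u)\le2\rho^2$. By (3.4) and (3.5),

$$\|u\|_\Lambda^2\le S_3(u)+2\Lambda W(u)\le2\rho^2+\sqrt3\,\Lambda\gamma\|u\|_\Lambda.$$

Hence $\|u\|_\Lambda\le\sqrt2\rho+\sqrt3\Lambda\gamma$.

*Step 3: the time average.* Sum the inequality $\|A_i\bar e\|^2\le2\|A_ie_s\|^2+2\|A_iy_s\|^2$ over $i$ and $s\in\{s_i,s_i'\}$. This gives

$$\|A\bar e\|^2\le\rho^2+S_1(u)\le\rho^2+3\|u\|_\Lambda^2.$$

Therefore

$$\frac1n\sum_s\|Ae_s\|^2=\|A\bar e\|^2+V(u)\le\rho^2+4\|u\|_\Lambda^2\le(3\rho+4\Lambda\gamma)^2.$$

Each $e_s$ is one of $e^{(0)},\dots,e^{(2m)}$, so the claim follows. ∎

From now on, write

$$\vartheta=\frac{t(2-t)}{(3+4t\Lambda)^2}.$$

For $t=1/\Lambda$ we have $\vartheta\ge1/(49\Lambda)$.

**Theorem 3.3.** *Suppose that $\ell\ge1$ of the double sweeps completed in the first $k$ steps of Algorithm 3.1 are $\Lambda$-balanced. Then*

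$$\min_{k'\le k}\|\mathcal A*\mathcal X^{(k')}-\mathcal B\|^2\le\frac{2D_0}{\vartheta\ell}.$$

*If the error bound holds, then also $D_k\le(1+\vartheta\mu)^{-\ell}D_0$.*

*Proof.* On a balanced double sweep, apply Proposition 3.2 with $\gamma=t\rho$. By (3.1),

$$D_{\rm start}-D_{\rm end}\ge\frac{t(2-t)}2\rho^2\ge\frac\vartheta2\min\|Ae^{(k')}\|^2,$$

where the minimum is over that double sweep. No step increases $D$, so summation gives the first claim. Under (3.2), the right side is at least $\vartheta\mu D_{\rm end}$, which gives the second. ∎

The same proposition handles noise, as [11] and [1, Theorem 3.10] do for random selection.

**Theorem 3.4.** *Run Algorithm 3.1 with $\mathcal B+\mathcal E$ in place of $\mathcal B$ and with $t\le1$. Suppose that every double sweep is $\Lambda$-balanced and that the noiseless problem satisfies the error bound globally. Put $M=3+4t\Lambda$. Then the Bregman distance to the noiseless solution satisfies*

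$$D_{2m\ell}\le\Big(1+\frac{t\mu}{2M^2}\Big)^{-\ell}D_0+\Big(\frac{4M^2}\mu+t\Big)\|\mathcal E\|^2.$$

*Proof.* Now $g_k=t(A_ie^{(k)}-\mathcal E(i))$ with $i=i(k)$. Since $t^2\le t$, (3.1) gives

$$D_{k+1}\le D_k-\tfrac t2\|A_ie^{(k)}\|^2+\tfrac t2\|\mathcal E(i)\|^2.$$

Put $\eta=\|\mathcal E\|$. Over the first double sweep, we obtain

$$D_{2m}\le D_0-\tfrac t2\rho^2+t\eta^2,\qquad\min_{k\le2m}D_k\ge D_{2m}-t\eta^2.$$

Also $\gamma\le t(\rho+\sqrt2\eta)$. Proposition 3.2 and (3.2) imply

$$2\mu(D_{2m}-t\eta^2)\le2M^2(\rho^2+2\eta^2).$$

With $\theta=t\mu/(2M^2)$, it follows that $(1+\theta)D_{2m}\le D_0+(2+\theta)t\eta^2$. Iterating this inequality proves the claim. ∎

### 3.2 Convergence Analysis with Two Random Orders

Suppose that each pair $(s_i,s_i')$ is uniform on $\{1,\dots,q\}\times\{q+1,\dots,n\}$. If these pairs are pairwise independent, then all slots are distinct with probability at least $1-m^2/q\ge3/4$.

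**Proposition 3.5.** *Let $\mathcal A$ be normalized.*

*(a) If the pairs are independent, $\delta\in(0,1)$, and*

$$\Lambda\ge C\log(mN_3/\delta)\log\log(4m),$$

*then (3.4) holds with probability at least $1-\delta$.*

*(b) If the pairs are $p$-wise independent for an even $p\ge2$, and*

$$\Lambda\ge Cp\,(mN_3)^{12/p}\log m,$$

*then (3.4) holds with probability at least $3/4$.*

*Proof.* All the forms are sums over lateral slices, so we may take $K=1$. Components of $u_j$ in $\ker A$ only increase $W$, so we may also take $u_j\in R(\mathcal A)$. The space of such $u$ has dimension at most $d=16m^3N_3$.

Orthonormality gives $\mathbb ES_1=\mathbb ES_2=2V$. If $\bar y$ is the mean of $y_s$ over the first $q$ slots, then its mean over the last $q$ slots is $-\bar y$. Hence

$$\mathbb ES_3=2V+2\|A\bar y\|^2.$$

Together with $S_3\le2S_1$, this gives $2V\le\mathbb ES_3\le4V$. It therefore suffices to prove, for each $S\in\{S_1,S_2,S_3\}$, that

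$$|S(u)-\mathbb ES(u)|\le\|u\|_\Lambda^2\qquad\text{for all }u.\tag{3.6}$$

Write $S=\sum_iY_i$, where $Y_i\ge0$ depends only on $(s_i,s_i')$. We regard quadratic forms as matrices with respect to the inner product of $\|\cdot\|_\Lambda$.

Let $\eta_h>0$ be the eigenvalues of $A^*A$ on $R(\mathcal A)$, and let $u_{jh}$ be the coordinates of $u_j$ in an orthonormal eigenbasis. Then

$$\|u\|_\Lambda^2=\sum_{j,h}(\eta_h+\Lambda j)u_{jh}^2.$$

Suppose that $u$ is supported on a set $I$ of pairs $(j,h)$. Use $\|A_i\|\le1$ and $|\phi_j|,|\psi_j|\le\sqrt2$, and apply Cauchy–Schwarz in $j$ for each $h$. We obtain

$$Y_i(u)\le\kappa(I)\|u\|_\Lambda^2,\qquad\kappa(I)=8\max_h\sum_{j:(j,h)\in I}\frac1{\eta_h+\Lambda j}.$$

Since $\mathbb ES\le4V$, we also have

$$\mathbb ES(u)\le\beta(I)\|u\|_\Lambda^2,\qquad\beta(I)=4\max_{(j,h)\in I}\frac{\eta_h}{\eta_h+\Lambda j}.$$

*(a)* Set

$$\epsilon=\tfrac1{12},\qquad J=\lceil\log_2\log n\rceil+1,\qquad b_0=(4eJ/\epsilon^2)^2,\qquad b_k=b_{k-1}^2.$$

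Then $b_{J-1}\ge n$. Partition the pairs $(j,h)$ according to the ratio $\Lambda j/\eta_h$:

- $I_0$ contains the pairs with ratio at most $b_0$.
- For $1\le k<J$, $I_k$ contains those with ratio in $(b_{k-1},b_k]$.
- $I_J$ contains the remaining pairs.

Comparison with an integral gives

$$\kappa(I_0)\le\frac{8\log(1+b_0)}\Lambda\le\frac{CJ}\Lambda,\qquad\beta(I_0)\le4.$$

By (2.3), the restriction of $S-\mathbb ES$ to $I_0$ has norm at most $\epsilon$, except with probability $2de^{-c\Lambda/J}$.

For $1\le k\le J$, use $\sum_{a<j\le ab}1/j\le1+\log b$, together with $j<n\le b_{J-1}$ when $k=J$. This gives

$$\kappa(I_k)\le\frac{16\log b_{k-1}}\Lambda,\qquad\beta(I_k)\le\frac4{b_{k-1}}.$$

Apply (2.4) with $x=\epsilon^2/J$. Since $e\beta(I_k)/x\le b_{k-1}^{-1/2}$, the restriction of $S$ to $I_k$ has norm at most $\epsilon^2/J$, except with probability

$$d\exp\Big(-\frac{\epsilon^2\Lambda}{32J}\Big).$$

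Assume that all these bounds hold, and let $\|u\|_\Lambda=1$. Write $u^k$ for the part of $u$ on $I_k$, and put $u'=u-u^0$. Since $\sqrt S$ is a seminorm,

$$\sqrt{S(u')}\le\frac\epsilon{\sqrt J}\sum_{k=1}^J\|u^k\|_\Lambda\le\epsilon.$$

Also $\mathbb ES(u')\le4/b_0\le\epsilon^2$, $\mathbb ES(u^0)\le4$ and $S(u^0)\le5$. It follows that

$$|S(u)-S(u^0)|\le6\epsilon,\qquad|\mathbb ES(u)-\mathbb ES(u^0)|\le5\epsilon.$$

Thus $|S(u)-\mathbb ES(u)|\le12\epsilon=1$, which is (3.6). The total failure probability for the three forms is at most $3(J+2)de^{-c\Lambda/J}$. Since $J\le C\log\log(4m)$, this is at most $\delta$.

*(b)* Take $I$ to be the set of all pairs. Then $\kappa(I)\le\kappa:=8(1+\log n)/\Lambda$ and $\beta(I)\le4$. The expectation of $\operatorname{tr}(S-\mathbb ES)^p$ involves only $p$ pairs at a time, so it has the same value as under full independence. In the independent case, integrating (2.3) gives

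$$\mathbb E\operatorname{tr}(S-\mathbb ES)^p\le d\,\mathbb E\|S-\mathbb ES\|^p\le2d^2\,C^p\big(\sqrt{p\kappa}+p\kappa\big)^p.$$

The assumed bound on $\Lambda$ makes the right side at most $1/12$. Since $p$ is even, Markov's inequality shows that (3.6) fails with probability at most $1/12$ for each of the three forms. ∎

We can now state the first main result.

**Theorem 3.6.** *Let $\mathcal A$ be normalized, $\delta\in(0,1)$, and*

$$\Lambda=C\log(mN_3/\delta)\log\log(4m).$$

*Draw two independent uniform permutations of $[m]$ once, and alternate them in Algorithm 3.1. With probability at least $1-\delta$, their double sweep is $\Lambda$-balanced. On this event,*

$$D_{2m\ell}\le\Big(1+\frac{t(2-t)\mu}{(3+4t\Lambda)^2}\Big)^{-\ell}D_0\qquad(\ell\ge0)$$

*holds simultaneously for all $t\in(0,2)$ and all $f,\mathcal B,\mathcal Z^{(0)},\mu$ that satisfy the error bound. In particular, for $t=1/\Lambda$ we have $D_k\le\varepsilon D_0$ after*

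$$k=2m\big\lceil(1+49\Lambda/\mu)\log(1/\varepsilon)\big\rceil$$

*steps.*

*Proof.* Take a uniformly random schedule and condition on its slots being distinct. The two resulting permutations are independent and uniform. The conditioning event has probability at least $3/4$, so Proposition 3.5(a), applied with $\delta/2$, gives the first claim. The rest follows from Theorem 3.3 and the inequality $1/\log(1+x)\le1+1/x$. ∎

### 3.3 Convergence Analysis with a Universal Sequence

In Theorem 3.6, the tensor is fixed before the permutations are drawn. We now reverse this order. An unbalanced double sweep never increases $D$, so it is enough to find a list in which, for every tensor, half of the double sweeps are balanced.

**Theorem 3.7.** *There are control sequences of period $P$ with the following parameters.*

*(a) A sequence depending only on $m$ and $N_3$, with*

$$\Lambda=C\log(mN_3)\log\log(4m),\qquad P\le Cm^3N_3\log(mN_3).$$

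*(b) For each even $p\ge2$, an explicit sequence depending only on $m$ and $p$, with*

$$\Lambda=Cp\,(mN_3)^{12/p}\log m,\qquad P\le2m(8m^2)^{2p}.$$

*In both cases, Algorithm 3.1 satisfies*

$$D_k\le\Big(1+\frac{t(2-t)\mu}{(3+4t\Lambda)^2}\Big)^{-(k-P)/(4m)}D_0\qquad(k\ge0)$$

*for all $N_2$ and $K$, every normalized $\mathcal A\in\mathbb R^{m\times N_2\times N_3}$, every $t\in(0,2)$, and all $f,\mathcal B,\mathcal Z^{(0)},\mu$ that satisfy the error bound.*

*Proof.* Suppose that a list of $L$ schedules contains at least $L/2$ balanced ones for every normalized tensor. Concatenate their double sweeps and repeat, so that $P=2mL$. The first $k$ steps contain at least

$$\frac L2\Big\lfloor\frac kP\Big\rfloor\ge\frac{k-P}{4m}$$

balanced double sweeps, and Theorem 3.3 applies. It remains to construct the lists.

*(a)* As in Proposition 3.5, balancedness need only be checked for $K=1$ and on $R(\mathcal A)$. It therefore depends only on the Gram matrix

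$$\Gamma=\operatorname{bcirc}(\mathcal A)\operatorname{bcirc}(\mathcal A)^T,$$

which determines the rows of $\operatorname{bcirc}(\mathcal A)$ up to an isometry of their span. The matrix $\Gamma^{1/2}$ is a polynomial in $\Gamma$, so it equals $\operatorname{bcirc}(\mathcal C)$ for some $\mathcal C\in\mathbb R^{m\times m\times N_3}$. Replacing $\mathcal A$ by $\mathcal C$ leaves $m^2N_3$ real parameters.

For a fixed schedule, (3.4) says that three symmetric matrices of order at most $d=16m^3N_3$ are positive semidefinite. Their entries are polynomials of degree at most two in $\mathcal C$. A symmetric matrix $M$ is positive semidefinite exactly when all coefficients of $\det(xI+M)$ are nonnegative. Thus Lemma 2.2 applies on the space of schedules, with $v=m^2N_3$ and $r=3d$.

By Proposition 3.5(a) with $\delta=1/8$, a uniform schedule is balanced for a given normalized tensor with probability at least $5/8$. Lemma 2.2 gives the required list, with $L\le Cm^2N_3\log(mN_3)$.

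*(b)* Identify $[q]$ with the field $\mathbb F_q$. For every pair $Q,Q'$ of polynomials over $\mathbb F_q$ of degree less than $p$, take the schedule

$$s_i=Q(i),\qquad s_i'=q+Q'(i),$$

where the polynomial values are read as integers in $[q]$. This list has $L=q^{2p}\le(8m^2)^{2p}$ members. For a uniform member, the pairs $(s_i,s_i')$ are uniform and $p$-wise independent. Its slots are distinct with probability at least $3/4$, and (3.4) holds with probability at least $3/4$ by Proposition 3.5(b). Hence at least half of the list is balanced. ∎

In part (b), taking $p$ of order $\log(mN_3)$ gives $\Lambda=O(\log m\log(mN_3))$.

**Remark 3.8.** The comparison extends to nonuniform sampling probabilities $\pi_i>0$, such as the norm-proportional ones in [1]. List slice $i$ exactly $\lceil m\pi_i\rceil$ times. The enlarged system has at most $2m$ slices, and its squared residual is at least $m\sum_i\pi_i\|A_ie\|^2$. The sum $\sum_i\pi_i\|A_ie\|^2$ governs the expected gain of a randomized step in (3.1), so the comparison changes only by a constant factor.

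## 4 Special Cases and Lower Bounds

### 4.1 Sparse Recovery

For $f(\mathcal X)=\lambda\|\mathcal X\|_1+\frac12\|\mathcal X\|^2$, Algorithm 3.1 is the sparse Kaczmarz method. For every consistent system with $\mathcal B\ne0$, the error bound holds globally with some $\mu>0$ [13]. Theorems 3.4, 3.6 and 3.7 therefore apply. In particular, a single balanced pair of orders serves every signal and every threshold $\lambda$, with the same constant $\mu$ as in the randomized analysis.

### 4.2 Coordinate Descent and SOR

Let $G\in\mathbb R^{m\times m}$ be positive definite with unit diagonal. Let $g$ be convex, differentiable and bounded below, with

$$g(y+h)\le g(y)+\langle\nabla g(y),h\rangle+\tfrac12h^TGh.$$

Take $N_3=K=1$, $A=G^{1/2}$, $\mathcal B=0$ and $f^*(z)=g(A^{-1}z)$. In the variable $y=A^{-1}z$, Algorithm 3.1 becomes coordinate descent,

$$y_i\leftarrow y_i-t\,\partial_ig(y).$$

Here $D=g(y)-\inf g$, the residual is $\nabla g(y)$, and (3.2) is the Polyak–Łojasiewicz inequality. If $g(y)=\frac12y^TGy-b^Ty$, the method is SOR and $\mu=\lambda_{\min}(G)$.

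Because the order is fixed, this iteration also defines a fixed preconditioner.

**Corollary 4.1.** *Let $\Lambda$ be as in Theorem 3.6 with $N_3=1$, and let $t=1/\Lambda$. Starting from zero, apply SOR to $Gy=b$ along a random double sweep and then along its reversal. Call the result $Hb$. With probability at least $1-\delta$, the matrix $H$ is symmetric positive definite and*

$$\frac{\lambda_{\max}(HG)}{\lambda_{\min}(HG)}\le1+\frac{49\Lambda}{\lambda_{\min}(G)}.$$

*Proof.* Let $Q$ be the error propagation matrix of the double sweep. Each coordinate step is self-adjoint in the $G$ inner product, so the reversal has propagation matrix $Q^\dagger$, the $G$-adjoint of $Q$. Thus $HG=I-Q^\dagger Q$ is $G$-self-adjoint, and $H$ is symmetric. Theorem 3.6 gives $\|Q\|_G^2\le(1+\vartheta\mu)^{-1}$. The spectrum of $HG$ therefore lies in $[\vartheta\mu/(1+\vartheta\mu),\,1]$. ∎

Preconditioned conjugate gradients then needs $O(\sqrt{\Lambda/\lambda_{\min}(G)}\,\log(1/\varepsilon))$ iterations, each using four sweeps and one product with $G$. This is within a factor $O(\sqrt\Lambda)$ of the bound for accelerated randomized coordinate descent [8], and it requires no estimate of $\lambda_{\min}(G)$.

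### 4.3 Lower Bounds

Part (a) below uses the example of [15], with a general stepsize. Part (b) shows that Theorem 3.6 is sharp up to powers of $\log\log m$ when $N_3=1$.

**Proposition 4.2.** *Let $m$ be large, and let $\mu>0$ be sufficiently small in terms of $m$. For each statement below, there is a positive definite $G\in\mathbb R^{m\times m}$ with unit diagonal and $\lambda_{\min}(G)=\mu$ for which it holds.*

*(a) Every single SOR sweep has spectral radius at least $1-C\mu/m$ for all $t\in(0,2)$, and at least $1-C\mu/m^2$ for $t=1$.*

*(b) With probability at least $1-e^{-\sqrt m/2}$, a uniform double sweep has spectral radius at least $1-C\mu/R$ for all $t\in(0,2)$, and at least $1-C\mu/R^2$ for $t=1$. Here $R=\log m/\log\log m$.*

*Proof.* For $r\ge3$, let $G_r=\mu I+(1-\mu)\mathbf 1\mathbf 1^T\in\mathbb R^{r\times r}$. This matrix is invariant under reordering. Its sweep matrix is $I-M^{-1}G_r$, where $M=t^{-1}I+(1-\mu)T$ and $T$ is the strictly lower triangular matrix of ones.

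For $w=(\zeta,\zeta^2,\dots,\zeta^r)^T$ with $\zeta\ne0,1$, we have

$$Tw=\frac{w-\zeta\mathbf 1}{\zeta-1},\qquad\mathbf 1^Tw=\frac{\zeta(\zeta^r-1)}{\zeta-1}.$$

Substitution shows that $\zeta^r$ is an eigenvalue of the sweep matrix whenever

$$(1-\zeta^r)\Big(1+\frac{t(1-\mu)}{\zeta-1}\Big)=t\mu.$$

At $\mu=0$, the number $e^{2\pi\mathrm i/r}$ is a simple root for every $t\in[0,2]$. The implicit function theorem and compactness give a nearby root satisfying, uniformly in $t$,

$$1-\zeta^r=\frac\mu{a-\mathrm ib}+O_r(\mu^2),\qquad a=\frac1t-\frac12,\quad b=\frac12\cot\frac\pi r.$$

The real part of $1/(a-\mathrm ib)$ is at most $1/(2b)=\tan(\pi/r)$. For $t=1$ it equals $2\sin^2(\pi/r)$. For small $\mu$, the spectral radius is thus at least $1-C\mu/r$, and at least $1-C\mu/r^2$ when $t=1$. Taking $r=m$ proves (a).

For (b), let $r$ be the largest integer with $r\cdot r!\le\sqrt m$, so that $r\ge cR$. Let $G$ be block diagonal, with $\lfloor m/r\rfloor$ copies of $G_r$ and an identity block on the remaining indices. The two permutations induce the same order on a given copy with probability $1/r!$, independently across copies. The probability that this happens on no copy is at most

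$$\exp(-\lfloor m/r\rfloor/r!)\le e^{-\sqrt m/2}.$$

On a copy where the orders agree, the double sweep is the square of a single sweep. The estimates above then prove (b). ∎

## 5 Conclusions and Future Work

Under the error bound of the randomized theory, with $\mu\le1$, two fixed sweeps recover the randomized step count up to a factor $O(\log(mN_3)\log\log m)$, although one fixed sweep can be polynomially slower. A longer periodic sequence does the same for all normalized tensors at once, at the cost of one additional period.

These are worst-case results for constant stepsizes. They do not show that deterministic selection is faster than random selection, and we have not optimized the constants or run experiments. Two questions remain. One is whether an explicit universal sequence can have both polynomial period and polylogarithmic loss. The other is whether longer sequences can remove the logarithm for all regularizers, since Proposition 4.2(b) concerns only random pairs.
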